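# Lower bounds for the roots method in an infinite-buffer batch-service queue with discrete-time Markovian arrival process: D-$MAP/G_n^{(a,b)}/1$

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the classical bulk-service queue, the mean queue length is a moment term plus one sum over the roots of the characteristic equation. For the D-$MAP/G_n^{(a,b)}/1$ queue with $m$ arrival phases, the roots method instead solves a linear system of order $mb$. We study how far this system can be replaced by sums or products over the $mb-1$ roots inside the unit disk. The arrival process is generic, and a formula must hold on an open set of service-time distributions but may use finitely many moments freely. For a fixed batch size and two phases, one algebraic sum suffices. For three or more phases and batch-size-independent service, at least $mb-2$ sums of elementary functions are needed, against the trivial bound $mb-1$. With arbitrary holomorphic summands and a fixed batch size, the minimum is exactly $g+1$, where $g=(m-1)(m-2)/2$, provided that $m\ge2$ and $mb\ge g+3$. For $m\ge3$ it is attained by a theta-function formula. With batch-size-dependent service, $h=b-a+1\ge2$ and $ma\ge2$, the minimum lies between $h(mb-h)$ and $h(mb-1)$.

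**Keywords:** Batch-size dependent, Discrete-time, General bulk service, Lower bound, Markovian arrival process, Roots method, Spectral curve.

## 1 Introduction

Batch-service queues describe transport, production, group testing and packet transmission, and their exact analysis usually passes through the roots of a characteristic equation. In the model of Bailey [3], the roots $x_k$ inside the unit disk enter the mean queue length only through the single number $\sum_k(1-x_k)^{-1}$. No linear system has to be solved, and much later work rests on this fact. Denteneer et al. [9] derived moment inequalities by bounding such sums. Oblakova et al. [18] and Boon et al. [5] turned sums and products over the roots into contour integrals, and so avoided root-finding for a class of bulk-service and traffic-light queues.

Correlated traffic is commonly modeled by a Markovian arrival process, or by its discrete-time version, the D-$MAP$. Here the roots supply linear equations for the boundary probabilities, see Gail et al. [11, 12] and Chaudhry et al. [7]. Claeys et al. [8] and Pradhan and Gupta [19] treated batch-size-dependent service in this way. Gupta, Kumar, Pradhan and Barbhuiya [13] obtained the joint queue and server content distribution of the D-$MAP/G_n^{(a,b)}/1$ queue. With $m$ phases, their procedure finds $mb-1$ roots inside the unit disk and then solves $mb$ linear equations. It does so even for the special cases D-$MAP/G^b/1$ and D-$MAP/G^{(a,b)}/1$. One would like to replace this step by a formula of Bailey's kind.

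In this paper we show how far that is possible. We count the sums over the roots that a formula for the mean queue length must use, if it is to hold on an open set of service-time distributions (Definition 1). The D-$MAP$ is assumed to be *regular*, a condition that holds for almost all parameter values. Put $g=(m-1)(m-2)/2$, and in the last row put $h=b-a+1$. The least number of sums is as follows.

| Model | Holomorphic summands | Elementary summands |
|---|---|---|
| $a=b$, $m\le2$ | at most $1$ | at most $1$ |
| $a=b$, $m\ge3$ | $g+1$, if $mb\ge g+3$ | $mb-2$ or $mb-1$ |
| $a<b$, size-independent, $m\le2$ | at most $m(a+1)$ | at most $m(a+1)$ |
| $a<b$, size-independent, $m\ge3$ | from $\min(g,mb-2)$ to $g+m(a+1)$ | $mb-2$ or $mb-1$ |
| $a<b$, size-dependent, $ma\ge2$ | from $h(mb-h)$ to $h(mb-1)$ | from $h(mb-h)$ to $h(mb-1)$ |

The upper bounds $mb-1$ and $h(mb-1)$ amount to listing all the data of the linear system. Thus Bailey's formula extends to two phases, but from three phases onwards elementary functions save at most one number. Abelian integrals give a count that is bounded in $b$ for a fixed batch size, and also for size-independent service with $a$ held fixed. Batch-size dependence removes this saving.

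Several tools come from other areas. Spectral curves and Jacobi inversion are established devices in matrix factorization, see Moiseev [16], Câmara et al. [6] and the survey [15]. Our theta-function formula applies the classical description of a section by its zeros [10, 17]. Bounding the number of real messages by a Jacobian rank is an idea used by Abelson [1], and the residue computation in Theorem 1 is that of Abel's theorem. The main contribution is the lower bounds, of which we know no earlier instance for the roots method.

Section 2 describes the model and the class of formulas, and Section 3 prepares the analysis. The lower bounds are proved in Section 4. Sections 5 and 6 construct short formulas. Section 7 gives examples, and Section 8 concludes.

## 2 Model description, assumptions and notations

The model is that of [13].

- **Arrival process:** The $m\times m$ matrices $\mathbf C$ and $\mathbf D$ give the phase transitions in a slot without and with an arrival. Put $\mathbf B(x)=\mathbf C+\mathbf Dx$. The stochastic matrix $\mathbf B(1)$ has stationary vector $\bar{\boldsymbol\pi}$, and the arrival rate is $\lambda=\bar{\boldsymbol\pi}\mathbf D\mathbf e$, where $\mathbf e$ is the column of ones.
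- **Service rule:** A free server waits until at least $a$ customers are present, and then takes as many as possible up to $b$. Here $1\le a\le b$, and we assume $N:=mb-1\ge1$.
- **Service process:** A batch of size $r$ needs a positive number of slots, with probability generating function $S_r(z)$ and finite second moment. Put $\widehat S_r(z)=(1-S_r(z))/(1-z)$. In the *size-independent model*, which includes the case $a=b$, all $S_r$ equal one function $S$. In the *size-dependent model*, $a<b$ and the $S_r$ vary separately.
- **Timing and stability:** We use the late arrival system with delayed access and assume $\rho=\lambda S_b'(1)/b<1$. The stationary mean number of waiting customers at an arbitrary epoch is $L_q$.
- **Spectral curve:** Let $\Gamma$ be the complex projective plane curve
$$\Delta(x,\gamma,y)=\det(\gamma\mathbf I-y\mathbf C-x\mathbf D)=0.\tag{1}$$
At a point $P=(x,\gamma)$ with $y=1$, the number $\gamma$ is an eigenvalue of $\mathbf B(x)$. We write $\boldsymbol\eta$ for a corresponding right eigenvector, and $O$ for the point $(1,1)$.

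We call the D-$MAP$ *regular* if $\mathbf C$ and $\mathbf D$ have positive entries, $\det\mathbf C\ne0$, and $\Gamma$ is nonsingular. **Regularity is assumed throughout.** The curve $\Gamma$ is then irreducible of genus $g=(m-1)(m-2)/2$. For $m\ge2$, the matrices $\mathbf C$ and $\mathbf D$ have no common eigenvector, since one would give a linear factor of $\Delta$.

**Remark 1.** Almost every D-$MAP$ is regular. The last two conditions say that a certain polynomial in the entries is nonzero. They hold when $\mathbf C$ is the diagonal matrix of $m$th roots of unity and $\mathbf D$ is a cyclic permutation matrix, because then $\Delta=\gamma^m-y^m-x^m$. Hence they hold for some positive pair. Scaling this pair and conjugating it by a positive diagonal matrix makes its sum stochastic and preserves both conditions. So the polynomial does not vanish identically on D-$MAP$s.

### 2.1 Root-sum formulas

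The characteristic equation is
$$\det\big(x^b\mathbf I-S_b(\mathbf B(x))\big)=0.\tag{2}$$
It has exactly $mb$ solutions in $|x|\le1$, counted with multiplicity, and $x=1$ is a simple one [11, 12]. By positivity, all eigenvalues of $\mathbf B(x)$ have modulus less than one when $|x|\le1$ and $x\ne1$. Hence the other solutions $x_1,\dots,x_N$ lie in $|x|<1$. We call them *the roots*.

A simple root $x_k$ determines a unique point $P_k=(x_k,\gamma_k)$ of $\Gamma$ with $x_k^b=S_b(\gamma_k)$. The *datum* of this root is
$$Y_k=P_k\quad\text{(size-independent)},\qquad Y_k=\big(P_k,S_a(\gamma_k),\dots,S_{b-1}(\gamma_k)\big)\quad\text{(size-dependent)}.$$
It lies in a complex manifold of dimension $h$, where $h=1$ in the first model and $h=b-a+1$ in the second.

**Definition 1.** Let $\nu\ge2$ and $K\ge mb+\nu$. Consider the stable service laws, or tuples of laws in the size-dependent model, with support $\{1,\dots,K\}$. Let $\mathcal U$ be a nonempty open set of these on which the roots are simple and continuously labeled. A *root-sum formula of length $d$* is an identity
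$$L_q=F(T_1,\dots,T_d),\qquad T_i=\sum_{k=1}^Nu_{ik}(Y_k),\tag{3}$$
valid on $\mathcal U$. Here $u_{ik}$ is holomorphic near the values of $Y_k$, the sums $T_i$ are real, and $F$ is an arbitrary function. Both $F$ and the $u_{ik}$ may depend in any way on $\mathbf C,\mathbf D,a,b$ and the first $\nu$ moments of the service times.

The formula is *elementary* if each $u_{ik}$ is locally built from the coordinates by finitely many algebraic operations, exponentials and logarithms. We write $d_{\rm an}$ for the least length of a formula, over all $\nu$, $K$ and $\mathcal U$, and $d_{\rm el}$ for the least length of an elementary one.

Algebraic operations include solving polynomial equations, so the eigenvalues and eigenvectors of $\mathbf B(x_k)$ are elementary. Products of nonzero factors are covered by taking logarithms, and a non-real sum counts as two real ones. A formula for general service times holds in particular on such a set $\mathcal U$, so the lower bounds apply to it.

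## 3 Analysis of the model

Let $\mathbf p(n,0)$ be the stationary probability vector, indexed by phase, of an idle server with $n$ customers waiting. Put $\mathbf p(x)=\sum_{n<a}\mathbf p(n,0)x^n$. For $a\le r<b$, let $\mathbf w_r$ be the probability vector of a service of size $r$ starting in a given slot.

Let $\mathbf W(x)$ and $\boldsymbol\Phi(x)$ be the corresponding vector generating functions (VGFs), by queue length, for a start of size $b$ and for a departure. Let $\mathbf Q(x)$ be the VGF of the queue length at an arbitrary epoch. Sums over $r$ run from $a$ to $b-1$.

After an idle slot or a departure, the server either idles or starts a service. Therefore
$$\mathbf p(x)\mathbf B(x)+\boldsymbol\Phi(x)=\mathbf p(x)+\sum_r\mathbf w_rx^r+x^b\mathbf W(x).\tag{4}$$
Each slot of service multiplies the VGF by $\mathbf B=\mathbf B(x)$, so
$$\boldsymbol\Phi=\sum_r\mathbf w_rS_r(\mathbf B)+\mathbf WS_b(\mathbf B),\qquad \mathbf Q=\mathbf p+\sum_r\mathbf w_r\widehat S_r(\mathbf B)+\mathbf W\widehat S_b(\mathbf B).\tag{5}$$
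These are the balance equations of [13] in a rearranged form. Eliminating $\boldsymbol\Phi$ gives
$$\mathbf W\big(x^b\mathbf I-S_b(\mathbf B)\big)=\mathbf p(\mathbf B-\mathbf I)+\sum_r\mathbf w_r\big(S_r(\mathbf B)-x^r\mathbf I\big).\tag{6}$$

### 3.1 Mean queue length in terms of the roots

Collect the $mb$ unknowns in the row vector
$$\mathbf w=\big(\mathbf p(0,0),\dots,\mathbf p(a-1,0),\mathbf w_a,\dots,\mathbf w_{b-1}\big).$$
For $Y=(P,z_a,\dots,z_{b-1})$, define the column vector
$$\mathbf v(Y)=\Big(\big((\gamma-1)x^n\boldsymbol\eta\big)_{0\le n<a}\,;\ \big((z_r-x^r)\boldsymbol\eta\big)_{a\le r<b}\Big).\tag{7}$$
In the size-independent model put $z_r=x^b$. Locally we choose $\boldsymbol\eta$ holomorphically. With $\mathbf v_k=\mathbf v(Y_k)$, equation (6) gives the root equations $\mathbf w\mathbf v_k=0$.

Near $x=1$, let $\gamma(x)$ and $\boldsymbol\eta(x)$ be the Perron eigenvalue and eigenvector of $\mathbf B(x)$, with $\bar{\boldsymbol\pi}\boldsymbol\eta(x)=1$. Then $\boldsymbol\eta(1)=\mathbf e$ and $\gamma'(1)=\lambda$. From (5) and (6),
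$$\mathbf Q(x)\boldsymbol\eta(x)=H(x)\mathbf p(x)\boldsymbol\eta(x)+\sum_rH_r(x)\mathbf w_r\boldsymbol\eta(x)=:\mathbf w\boldsymbol\ell(x),\tag{8}$$
where, with $\gamma=\gamma(x)$,
$$H=\frac{x^b-1}{x^b-S_b(\gamma)},\qquad H_r=\widehat S_r(\gamma)+\widehat S_b(\gamma)\frac{S_r(\gamma)-x^r}{x^b-S_b(\gamma)}.\tag{9}$$
Note that $H(1)=1/(1-\rho)$.

The vectors $\boldsymbol\ell_0=\boldsymbol\ell(1)$ and $\boldsymbol\ell_1=\boldsymbol\ell'(1-)$ depend on the service laws only through their first two moments. Since $\mathbf Q(1)=\bar{\boldsymbol\pi}$ and $\bar{\boldsymbol\pi}\boldsymbol\eta'(1)=0$, we have $\mathbf w\boldsymbol\ell_0=1$ and $\mathbf w\boldsymbol\ell_1=L_q$. Consequently
$$L_q=R(Y_1,\dots,Y_N):=\frac{\det[\mathbf v_1,\dots,\mathbf v_N,\boldsymbol\ell_1]}{\det[\mathbf v_1,\dots,\mathbf v_N,\boldsymbol\ell_0]}\tag{10}$$
whenever the denominator is nonzero.

Let $X\subset\mathbb P^N$ be the Zariski closure of the set of points $[\mathbf v(Y)]$. It is an irreducible variety.

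**Lemma 1.** *The variety $X$ lies in no hyperplane. If $ma\ge2$, then $Y\mapsto[\mathbf v(Y)]$ is generically injective, so that $\dim X=h$, and $\boldsymbol\ell_0,\boldsymbol\ell_1$ are linearly independent.*

*Proof.* For the first claim it suffices to take $z_r=x^b$. For an arbitrary row vector $\mathbf w$, we then have
$$\mathbf w\mathbf v=\mathbf n(x)\boldsymbol\eta,\qquad \mathbf n(x)=\mathbf p(x)(\mathbf B(x)-\mathbf I)+\sum_r(x^b-x^r)\mathbf w_r.\tag{11}$$
For all but finitely many $x$, the matrix $\mathbf B(x)$ has $m$ distinct eigenvalues. Thus $\mathbf w\mathbf v\equiv0$ implies $\mathbf n=\mathbf 0$. As $\mathbf C-\mathbf I$ is invertible, reduction modulo $x^a$ gives $\mathbf p=\mathbf 0$. Then every $\mathbf w_r$ is zero as well.

Let $m\ge2$. Where $\gamma\ne1$, the first block of $\mathbf v$ determines the line of $\boldsymbol\eta$. This line determines $P$, because $\mathbf C$ and $\mathbf D$ have no common eigenvector. The other blocks then determine the $z_r$.

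The first block of $\boldsymbol\ell$ is $H\boldsymbol\eta$. Dependence of $\boldsymbol\ell_0$ and $\boldsymbol\ell_1$ would make $\boldsymbol\eta'(1)$ a multiple of $\mathbf e$, and hence zero. Differentiating $\mathbf B\boldsymbol\eta=\gamma\boldsymbol\eta$ would then give $\mathbf D\mathbf e=\lambda\mathbf e$, making $\mathbf e$ a common eigenvector.

If $m=1$ and $a\ge2$, the ratio of the second entry to the first is $x$ for both $\mathbf v$ and $\boldsymbol\ell$. Both claims follow. ∎

In particular, any linearly independent family in $\mathbb C^{mb}$ can be completed to a basis by vectors $\mathbf v(Y)$, each with $Y$ in a prescribed nonempty open set. Hence the denominator of (10) is not identically zero.

### 3.2 Variation of the roots at fixed moments

Complex conjugation permutes the roots of a given law, say by $k\mapsto\bar k$. Call nearby data *symmetric* if $Y_{\bar k}=\overline{Y_k}$ for all $k$.

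**Lemma 2.** *Let $\nu\ge2$ and $K\ge mb+\nu$. Every nonempty open set of stable laws with support $\{1,\dots,K\}$ contains a law with the following properties.*

*(i) The roots are simple and nonzero, the $\gamma_k$ are distinct and nonzero, and $x$ is a local coordinate on $\Gamma$ at each $P_k$.*

*(ii) All symmetric data close to its own are attained by laws in that open set with the same first $\nu$ moments.*

*Proof.* (i) Let $S_b$ range over the complex affine space of polynomials of degree at most $K$ with $S_b(0)=0$ and $S_b(1)=1$. An open set of real laws is Zariski dense in this space. It is therefore enough to confine each failure to a proper algebraic subset.

Suppose two roots have the same $\gamma$. Their points are then $(x,\gamma)$ and $(\epsilon x,\gamma)$ with $\epsilon^b=1$ and $\epsilon\ne1$. The curve $\Gamma$ has only finitely many such pairs. Otherwise irreducibility would give $\Delta(\epsilon x,\gamma,1)=\Delta(x,\gamma,1)$, whereas the coefficient of $x\gamma^{m-1}$ is $-\operatorname{tr}\mathbf D\ne0$.

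Let $Z$ be the finite set consisting of the points of these pairs and the affine points where $x=0$, or $\gamma\in\{0,1\}$, or $x$ is not a local coordinate. A point of $Z$ with $|x|<1$ has $\gamma\ne1$, and it is not $(0,0)$ because $\det\mathbf C\ne0$. At such a point, the equation $x^b=S_b(\gamma)$ is either impossible or a nontrivial linear condition on $S_b$.

Outside $Z$, a multiple root arises in one of two ways. The function $x^b-S_b(\gamma)$ has a double zero, or it has two zeros with the same $x$. For a given point or pair, this is either impossible or imposes two independent linear conditions. The points and pairs form families of dimension at most one, so the excluded polynomials have codimension at least one.

(ii) Replace $S_r(z)$ by
$$S_r(z)+z(z-1)^{\nu+1}\psi_r(z),\qquad \deg\psi_r<N.$$
This keeps the degree at most $K$ and preserves the total mass and the first $\nu$ moments. By (i), Lagrange interpolation gives unique $\psi_r$ for which $S_b(\gamma_k)=x_k^b$ at the new points and the other values $S_r(\gamma_k)$ are as prescribed.

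The $\psi_r$ are real by symmetry, and they are small when the data are close to the original ones. We therefore obtain a law in the given open set. The $N$ prescribed numbers $x_k$ are roots for this law, so they are all of its roots. ∎

The power sums $\sum_kx_k^i$, $1\le i\le N$, determine the roots. The sums $\sum_kx_k^iS_r(\gamma_k)$, $0\le i<N$, then determine the remaining data. Applying (10) on a small set $\mathcal U$ gives the trivial bound
$$d_{\rm an}\le d_{\rm el}\le h(mb-1).\tag{12}$$

### 3.3 An identity implied by every formula

We need two standard facts about an irreducible variety $X\subset\mathbb P^N$ that lies in no hyperplane. "General" means outside a proper algebraic subset.

- **(G1)** If $\dim X=1$, a general hyperplane meets $X$ transversally in at least $N$ smooth points, any $N$ of which are linearly independent [2, Chapter III, §1].
- **(G2)** If $\dim X\ge2$, a general hyperplane section is irreducible and spans the hyperplane [14, Proposition 18.10].

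In both cases a general hyperplane is spanned by $N$ points of $X$. Since $X^N$ is irreducible, $N$ general points of $X$ span a hyperplane with the stated property.

Given $Y_1,\dots,Y_{N-1}$, define the linear forms
$$f_i(\mathbf v)=\det[\mathbf v_1,\dots,\mathbf v_{N-1},\mathbf v,\boldsymbol\ell_i],\qquad i=0,1.$$
Then $R=f_1(\mathbf v_N)/f_0(\mathbf v_N)$. A dot will denote differentiation along a tangent vector $\delta=(\delta_1,\dots,\delta_N)$ to the data. We also write $\mathbf u_k=(u_{1k},\dots,u_{dk})$.

**Lemma 3.** *Let $ma\ge2$ and suppose that (3) holds. For suitable fixed moments there is a product of coordinate polydiscs $U=U_1\times\dots\times U_N$, with $\mathbf u_k$ holomorphic on $U_k$, such that the following hold at every point of $U$.*

*(i) Both $(\mathbf v_1,\dots,\mathbf v_N,\boldsymbol\ell_0)$ and $(\mathbf v_1,\dots,\mathbf v_{N-1},\boldsymbol\ell_0,\boldsymbol\ell_1)$ are bases. The hyperplane $\Pi$ spanned by $\mathbf v_1,\dots,\mathbf v_N$ has the property in (G1) or (G2), according to $\dim X$.*

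*(ii) If $\delta_N=0$ and $\sum_k\mathrm d\mathbf u_k(\delta_k)=0$, then*
$$\dot f_1f_0=\dot f_0f_1\quad\text{on }X.\tag{13}$$

*Proof.* Fix the moments of a law given by Lemma 2. Then $R=F\circ T$, with $T=(T_1,\dots,T_d)$, on the nearby symmetric data at which $R$ is defined. After a complex linear change of coordinates, these data form a nonempty open subset of $\mathbb R^{hN}\subset\mathbb C^{hN}$.

Let $s$ be the largest rank of $\mathrm dT$ on this real set. Near a point of rank $s$, the fibers of $T$ are manifolds with tangent space $\ker\mathrm dT$, and $R$ is constant on them. Thus all minors of order $s+1$ of the Jacobian of $(T,R)$ vanish on a real open set. Being holomorphic, they vanish on a complex neighborhood.

On a complex polydisc where some minor of order $s$ of $\mathrm dT$ is nonzero, we conclude that $\ker\mathrm dT\subset\ker\mathrm dR$. By Lemma 1, (G1) and (G2), condition (i) holds for general data. We may therefore pass to a smaller product $U$ on which it holds everywhere.

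The hypothesis of (ii) does not involve $Y_N$. Hence $\dot R=0$ for every $Y_N\in U_N$, which is (13) at the points $\mathbf v(Y_N)$. These points are Zariski dense in $X$. ∎

For $k<N$, differentiating the identity $f_i(\mathbf v_k)=0$ also gives
$$\dot f_i(\mathbf v_k)=-f_i(\dot{\mathbf v}_k).\tag{14}$$

## 4 Lower bounds on the number of root sums

### 4.1 Batch-size-independent service

For $a<b$, let $\Omega$ be the space of holomorphic differentials on $\Gamma$, which has dimension $g$. For $a=b$, let $\Omega$ be the space of differentials with at most a double pole at $O$ and no other pole, which has dimension $g+1$. The next theorem shows that any formula that saves two sums over (12) contains the integrals of all these differentials.

**Theorem 1.** *Consider the size-independent model with a regular D-$MAP$ and $m\ge2$. Suppose that a root-sum formula has length $d\le mb-3$. Then, for suitable moments and some $j$, every $\omega\in\Omega$ is a linear combination of $\mathrm du_{1j},\dots,\mathrm du_{dj}$ on a disc. Consequently*
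$$d_{\rm an}\ge\min(\dim\Omega,\ mb-2),$$
*and for $m\ge3$,*
$$mb-2\le d_{\rm el}\le mb-1.$$

*Proof.* Take $U$ from Lemma 3, with coordinate $x$ on each $U_k$. Write $\omega(P)$ for the value of $\omega/\mathrm dx$ at $P$.

*Step 1.* We show that every $\delta$ as in Lemma 3(ii) satisfies
$$\sum_{k<N}\delta_k\,\omega(P_k)=0\qquad\text{for all }\omega\in\Omega.\tag{15}$$

Pull $f_0$ and $f_1$ back along the birational map $\Gamma\to X$. Their common kernel is the span of $\mathbf v_1,\dots,\mathbf v_{N-1}$, which lies in $\Pi$. By (G1), their common zeros on $\Gamma$ are exactly $P_1,\dots,P_{N-1}$. The hyperplane $\Pi$ is defined by $f_1-Rf_0$ and is transversal to $X$. So at each common zero, at least one of $f_0,f_1$ vanishes simply.

By (13),
$$\kappa=\frac{\dot f_0}{f_0}=\frac{\dot f_1}{f_1}$$
is a meromorphic function on $\Gamma$ whose only possible poles are $P_1,\dots,P_{N-1}$. By (14), near $P_k$,
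$$\kappa=-\frac{\delta_k}{x-x_k}+\text{a holomorphic function}.$$
The residue theorem for $\kappa\omega$ now gives (15) when $\omega$ is holomorphic.

If $a=b$, then $\boldsymbol\ell(x)$ is proportional to $\mathbf v$ near $O$. Hence $\kappa=\dot f_1(\boldsymbol\ell(x))/f_1(\boldsymbol\ell(x))$ there. We have $f_1(\boldsymbol\ell_0)\ne0$ and $f_1(\boldsymbol\ell_1)=\dot f_1(\boldsymbol\ell_1)=0$, so $\mathrm d\kappa$ vanishes at $O$. A differential whose only pole is at $O$ has no residue there. Thus $\kappa\omega$ has no residue at $O$ for any $\omega\in\Omega$, and (15) holds in this case too.

*Step 2.* Let $j$ be the least index for which the vectors $\mathbf u_1'(P_1),\dots,\mathbf u_j'(P_j)\in\mathbb C^d$ are dependent throughout $U_1\times\dots\times U_j$. Then $j\le d+1\le N-1$. Fix $P_1,\dots,P_{j-1}$ at which the first $j-1$ vectors are independent. For $P\in U_j$ we can write
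$$\mathbf u_j'(P)=\sum_{k<j}c_k(P)\,\mathbf u_k'(P_k),$$
where each $c_k(P)$ is a fixed linear combination of the components of $\mathbf u_j'(P)$.

Apply (15) at $P_j=P$ with $\delta=(-c_1(P),\dots,-c_{j-1}(P),1,0,\dots,0)$. This gives
$$\omega(P)=\sum_{k<j}\omega(P_k)\,c_k(P),\qquad P\in U_j.$$
This is the first assertion. It implies $d\ge\dim\Omega$, and the bound on $d_{\rm an}$ follows.

*Step 3.* Let $m\ge3$, so that $\Gamma$ has a nonzero holomorphic differential $\omega$. If the formula were elementary, Step 2 would give $\omega$ an elementary integral. Liouville's theorem [20] states that then
$$\omega=\mathrm d\varphi_0+\sum_i\beta_i\,\frac{\mathrm d\varphi_i}{\varphi_i},$$
with constants $\beta_i$ and meromorphic functions $\varphi_i$ on $\Gamma$. We may take the $\beta_i$ linearly independent over $\mathbb Q$.

Since $\omega$ has no residues, each $\varphi_i$ with $i\ge1$ has no zeros or poles and is constant. Then $\varphi_0$ has no poles, so $\omega=0$, a contradiction. Hence $d_{\rm el}\ge mb-2$, and (12) gives the upper bound. ∎

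**Remark 2.** For $m\ge3$, a formula of Bailey's exact shape, a moment term plus one root sum, never exists. This includes the cases in which the bound on $d_{\rm an}$ is only $1$. Indeed, moving $P_1$ alone would make $\dot R$ a constant $c$ independent of $P_N$. As in Step 1, the function $\dot f_0/f_0=(\dot f_1-cf_0)/f_1$ would have exactly one pole, a simple one. This forces $g=0$.

### 4.2 Batch-size-dependent service

**Theorem 2.** *Consider the size-dependent model with a regular D-$MAP$, $ma\ge2$ and $h=b-a+1\ge2$. Then*
$$\max_{2\le j\le h}j(mb-j)\le d_{\rm an}\le d_{\rm el}\le h(mb-1).$$

*Proof.* The upper bound is (12). Fix $j$ and put $n=mb-j$. Since $2\le j\le\dim X\le N$, we have $1\le n\le N-1$. Suppose that a formula has length $d<jn$, and take $U$ from Lemma 3.

At a general $Y$, the vector $\mathbf v$ and its $h$ partial derivatives are independent, because $\dim X=h$. By Lemma 1 we may therefore shrink $U$ so that the following holds for each $k\le n$: the vectors $\mathbf v_1,\dots,\mathbf v_n$ and the partial derivatives of $\mathbf v$ at $Y_k$ in the first $j$ coordinates form a basis.

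Fix $Y_1,\dots,Y_n$. As $d<jn$, there is a nonzero $\delta$ that moves only the first $j$ coordinates of these $n$ data and satisfies $\sum_k\mathrm d\mathbf u_k(\delta_k)=0$. Choose $k$ with $\delta_k\ne0$. Then $\mathbf v_1,\dots,\mathbf v_n,\dot{\mathbf v}_k$ are independent. By Lemma 1 we can choose $Y_{n+1},\dots,Y_N$ in their polydiscs so that $\mathbf v_1,\dots,\mathbf v_N,\dot{\mathbf v}_k$ is a basis. In particular $\dot{\mathbf v}_k\notin\Pi$.

Let $R_0$ be the value of $R$ at this point. Put $f=f_1-R_0f_0$ and $\dot f=\dot f_1-R_0\dot f_0$. The form $f$ defines $\Pi$, and (13) becomes $\dot ff_0=\dot f_0f$. Hence $\dot ff_0$ vanishes on $X\cap\Pi$.

By (G2), this section is irreducible and spans $\Pi$. Since $f_0(\mathbf v_N)\ne0$, the form $\dot f$ vanishes on the section, and therefore on $\Pi$. Now (14) gives $f(\dot{\mathbf v}_k)=-\dot f(\mathbf v_k)=0$. So $\dot{\mathbf v}_k\in\Pi$, a contradiction. ∎

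For $m\ge2$, the choice $j=h$ gives at least the fraction $1-1/m$ of the trivial bound. If $a=b-1$, so that there is just one additional service law, at least $2mb-4$ of the $2mb-2$ numbers are needed.

## 5 Computing the mean queue length from few root sums

We now show that for size-independent service and a fixed threshold $a$, the length $d_{\rm an}$ stays bounded as $b$ grows. We use a standard property of determinantal curves, see Beauville [4].

The matrix in (1) has rank $m-1$ at every point of $\Gamma$. Otherwise its adjugate, and hence the gradient of $\Delta$, would vanish there. Let $\mathcal L$ be the dual of the line bundle formed by its kernels.

**Lemma 4.** *For $j\ge0$, the map $\mathbf q(x)\mapsto\mathbf q(x)\boldsymbol\eta$ is a bijection from the row polynomials of degree at most $j$ onto the holomorphic sections of $\mathcal L(j)$. Moreover, $\deg\mathcal L(b-1)=N+g$.*

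*Proof.* Multiplying row vectors by the matrix in (1) gives an exact sequence
$$0\to\mathcal O_{\mathbb P^2}(j-1)^m\to\mathcal O_{\mathbb P^2}(j)^m\to\mathcal L(j)\to0.$$
Its cohomology sequence gives $H^1(\mathcal L(j))=0$ and $\dim H^0(\mathcal L(j))=m(j+1)$. The map is injective, as in Lemma 1, and is therefore bijective. The degree follows from the Riemann–Roch theorem. ∎

**Theorem 3.** *In the size-independent model with a regular D-$MAP$ and $a<b$, we have $d_{\rm an}\le g+m(a+1)$. If $m\le2$, then $d_{\rm el}\le m(a+1)$.*

*Proof.* Let $\mathfrak m$ be the zero divisor of $x^a(x-y)$ on $\Gamma$, plus the point $O$. Its degree is $m(a+1)+1$. The differentials with poles bounded by $\mathfrak m$ form a space of dimension $d=g+m(a+1)$. This space is invariant under conjugation, so it has a real basis $\omega_1,\dots,\omega_d$.

Near a law from Lemma 2, with points $P_k^0$, define the real sums
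$$T_i=\sum_k\int_{P_k^0}^{P_k}\omega_i.$$
By Lemma 2(ii) we may assume that $\mathrm dT$ has maximal rank at this law and that the denominator of (10) is nonzero. By the constant rank theorem, it suffices to prove $\ker\mathrm dT\subset\ker\mathrm dR$ for all nearby data and moments.

Let $\mathbf w$ solve $\mathbf w\mathbf v_k=0$ and $\mathbf w\boldsymbol\ell_0=1$, and define $\mathbf n$ by (11). Let $\delta\in\ker\mathrm dT$, that is, $\sum_k\delta_k\omega_i(P_k)=0$ for all $i$. By Serre duality, this is the condition for the existence of a meromorphic function $\kappa$ that vanishes on $\mathfrak m$, has principal parts $-\delta_k/(x-x_k)$ at the $P_k$, and has no other poles.

The section $\mathbf n\boldsymbol\eta$ of $\mathcal L(b)$ vanishes at every $P_k$. Hence $\kappa\,\mathbf n\boldsymbol\eta/(x^a(x-y))$ is a holomorphic section of $\mathcal L(b-a-1)$. By Lemma 4,
$$\kappa\,\mathbf n\boldsymbol\eta=x^a(x-1)\mathbf q(x)\boldsymbol\eta=\sum_r(x^b-x^r)\widetilde{\mathbf w}_r\boldsymbol\eta$$
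for a polynomial $\mathbf q$ of degree less than $b-a$ and suitable row vectors $\widetilde{\mathbf w}_r$. Put $\widetilde{\mathbf w}=(\mathbf 0,\dots,\mathbf 0,\widetilde{\mathbf w}_a,\dots,\widetilde{\mathbf w}_{b-1})$. Then $\widetilde{\mathbf w}\mathbf v=\kappa\,\mathbf w\mathbf v$, and so $\widetilde{\mathbf w}\mathbf v_k=-\mathbf w\dot{\mathbf v}_k$.

In this model, (9) reduces to $H_r=\widehat S(\gamma)(x^b-x^r)/(x^b-S(\gamma))$. Therefore
$$\widetilde{\mathbf w}\boldsymbol\ell(x)=\kappa\,\widehat S(\gamma)\,\frac{\mathbf n\boldsymbol\eta}{x^b-S(\gamma)}.$$
The last fraction is holomorphic at $O$, and $\kappa$ vanishes there to order at least two. Thus $\widetilde{\mathbf w}\boldsymbol\ell_0=\widetilde{\mathbf w}\boldsymbol\ell_1=0$.

Finally write $\boldsymbol\ell_1=R\boldsymbol\ell_0+\sum_kc_k\mathbf v_k$. Differentiating along $\delta$ and multiplying by $\mathbf w$ gives
$$\dot R=-\sum_kc_k\mathbf w\dot{\mathbf v}_k=\sum_kc_k\widetilde{\mathbf w}\mathbf v_k=\widetilde{\mathbf w}(\boldsymbol\ell_1-R\boldsymbol\ell_0)=0.$$

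If $m\le2$, the curve $\Gamma$ is rational, so the integrals of the $\omega_i$ are elementary. ∎

## 6 Some special cases

For the D-$MAP/G^b/1$ queue, where $a=b$, we obtain explicit formulas. Unlike the local formula of Theorem 3, they hold for every stable service law with finite second moment and simple roots. Taking the logarithmic derivative of (8) at $x=1$ gives
$$L_q=M+\frac{\mathrm d}{\mathrm dx}\log\big(\mathbf p(x)\boldsymbol\eta(x)\big)\Big|_{x=1},\tag{16}$$
where
$$M=\frac{H'(1)}{H(1)}=\frac{b-1}2+\frac{\lambda^2S''(1)+\gamma''(1)S'(1)-b(b-1)}{2b(1-\rho)}.$$
The section $\sigma=\mathbf p(x)\boldsymbol\eta$ of $\mathcal L(b-1)$ vanishes at $P_1,\dots,P_N$. It does not vanish at $O$, because $\mathbf p(1)\mathbf e=1-\rho$.

### 6.1 D-$MAP/G^b/1$ queue with one or two phases

For $m=1$, equation (16) is the classical formula $L_q=M+\sum_k(1-x_k)^{-1}$.

For $m=2$, put $\lambda_i=D_{i1}+D_{i2}$ and $\beta=C_{12}+D_{12}+C_{21}+D_{21}$. Let $t_k\in\mathbb C\cup\{\infty\}$ be the ratio of the second to the first entry of the eigenvector at $P_k$.

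**Theorem 4.** *Let $a=b$, and let the D-$MAP$ be regular with $m=2$. For every stable service law with finite second moment and simple roots,*
$$L_q=M+\frac{(b-1)(2D_{12}+D_{11}-D_{22})}{\beta}+\frac{\lambda_2-\lambda_1}{\beta}\left(\sum_{k=1}^{2b-1}\frac1{1-t_k}-\bar\pi_2\right),\tag{17}$$
*where a term with $t_k=\infty$ is zero.*

*Proof.* For a $2\times2$ matrix $\mathbf A$, put $\chi_{\mathbf A}(t)=A_{12}t^2+(A_{11}-A_{22})t-A_{21}$. The vector $(1,t)^{\mathsf T}$ is an eigenvector of $\mathbf B(x)$ exactly when $\chi_{\mathbf C}(t)+x\chi_{\mathbf D}(t)=0$. The two quadratics have no common zero, since $\mathbf C$ and $\mathbf D$ have no common eigenvector. So $x=-\chi_{\mathbf C}(t)/\chi_{\mathbf D}(t)$.

At $O$ we have $t=1$ and $\chi_{\mathbf D}(1)=\lambda_1-\lambda_2\ne0$. Implicit differentiation gives $\mathrm dt/\mathrm dx=(\lambda_2-\lambda_1)/\beta$ there.

The expression $\chi_{\mathbf D}(t)^{b-1}\mathbf p(x)(1,t)^{\mathsf T}$ is a nonzero polynomial in $t$ of degree at most $2b-1$. As a binary form of degree $2b-1$, it vanishes at the $2b-1$ distinct points $t_k$. With the normalization $\bar{\boldsymbol\pi}\boldsymbol\eta=1$, it follows that
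$$\mathbf p(x)\boldsymbol\eta(x)=\text{const}\cdot\frac{\prod_{t_k\ne\infty}(t-t_k)}{\chi_{\mathbf D}(t)^{b-1}(\bar\pi_1+\bar\pi_2t)}.$$
Substituting in (16) gives (17). ∎

### 6.2 D-$MAP/G^b/1$ queue with three or more phases

Fix a canonical homology basis $A_j,B_j$ of $\Gamma$. Let $\theta$ be the Riemann theta function, and let $\mathcal A$ be the normalized Abel map on the universal cover, with $\mathcal A(O)=0$. Let $\mathcal E$ be the prime form. We use the following classical facts [10, 17].

- **(T1)** There is a vector $\mathcal K$ with the following property. If $E$ is an effective divisor of degree $g$ with $\dim H^0(\mathcal O(E))=1$, then $P\mapsto\theta(\mathcal A(P)-\mathcal A(E)-\mathcal K)$ has zero divisor $E$.
- **(T2)** The prime form $\mathcal E(P,P')$ vanishes only when $P$ and $P'$ have the same image in $\Gamma$, and there it vanishes simply. The bidifferential $\mathrm d_P\mathrm d_{P'}\log\mathcal E$ is single-valued, and its only pole is a double pole on the diagonal.
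- **(T3)** As functions of $P$, the quotients $\mathcal E(P,P')/\mathcal E(P,P'')$ and $\theta(\mathcal A(P)+\xi')/\theta(\mathcal A(P)+\xi'')$ are unchanged along $A_j$. Along $B_j$ they are multiplied by $e^{2\pi i(\mathcal A_j(P')-\mathcal A_j(P''))}$ and $e^{-2\pi i(\xi'_j-\xi''_j)}$, respectively.

Using the coordinate $x$ at $O$, put $\zeta(P')=\partial_x\log\mathcal E(P,P')|_{P=O}$. By (T2), the differentials $\mathrm d\zeta,\mathrm d\mathcal A_1,\dots,\mathrm d\mathcal A_g$ form a basis of $\Omega$.

**Theorem 5.** *Let $a=b$, and let the D-$MAP$ be regular with $m\ge3$. There are constants $c_0\in\mathbb C$ and $\mathbf c\in\mathbb C^g$, independent of the service law, such that*
$$L_q=M+c_0+\sum_{k=1}^N\zeta(P_k)+\mathcal A'(O)\cdot(\nabla\log\theta)\Big(\sum_{k=1}^N\mathcal A(P_k)-\mathbf c\Big)\tag{18}$$
*for every stable service law with finite second moment and simple roots. Any lift of $P_k$ to the universal cover may be used, provided that it is the same in both sums.*

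*Proof.* We first check that the root equations are independent, a fact of the kind proved in [11]. Let $\boldsymbol\eta_k$ be the eigenvector at $P_k$. Let $(Z_i,J_i)$ be the queue length and phase at successive departures, started from $Z_0=b$ and stopped on entering $\{0,\dots,b-1\}$. Since $\rho<1$, it stops almost surely.

The relation $S(\mathbf B(x_k))\boldsymbol\eta_k=x_k^b\boldsymbol\eta_k$ makes $x_k^{Z_i}\boldsymbol\eta_k(J_i)$ a bounded martingale. Hence
$$x_k^b\boldsymbol\eta_k=\sum_{n<b}\mathbf G_nx_k^n\boldsymbol\eta_k,$$
where the $\mathbf G_n$ are the matrices of entrance probabilities. So the vectors $(x_k^n\boldsymbol\eta_k)_{n<b}$ are eigenvectors of one block companion matrix, with distinct eigenvalues $x_k$. They are therefore independent.

By Lemma 4, the zero divisor of $\sigma$ is $P_1+\dots+P_N+E$, where $E$ is effective of degree $g$ and does not contain $O$. By the independence just shown, $\sigma$ is the only section vanishing at all the $P_k$, up to a scalar. Thus $\dim H^0(\mathcal O(E))=1$.

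Put $\boldsymbol\alpha=\sum_k\mathcal A(P_k)$. By Abel's theorem, $\boldsymbol\alpha+\mathcal A(E)$ does not depend on the service law, modulo periods. By (T1) and (T2), there is therefore a fixed $\mathbf c$ such that
$$\Psi(P)=\theta(\mathcal A(P)+\boldsymbol\alpha-\mathbf c)\prod_k\mathcal E(P,P_k)$$
has the same zero divisor as $\sigma$.

Let $\sigma^0$ and $\Psi^0$ belong to one fixed reference law. By (T3), the quotient $\Psi/\Psi^0$ is single-valued on $\Gamma$. It has the same divisor as $\sigma/\sigma^0$, so the two differ by a constant factor. Taking logarithmic derivatives at $O$ and using (16) gives (18), with the terms of the reference law collected in $c_0$. ∎

**Corollary 1.** *For the D-$MAP/G^b/1$ queue with a regular D-$MAP$, $m\ge2$ and $mb\ge g+3$,*
$$d_{\rm an}=\frac{(m-1)(m-2)}2+1.$$

*Proof.* Theorem 1 gives the lower bound. For $m=2$, Theorem 4 attains it. For $m\ge3$, take a real basis of $\Omega$. The root sums of its local integrals are $g+1$ real numbers, and they determine both sums in (18). ∎

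## 7 Numerical examples

**Example 1.** *A check of the two-phase formula.* Take $a=b=2$, $S(z)=z$ and
$$\mathbf C=\begin{pmatrix}0.4&0.2\\0.1&0.1\end{pmatrix},\qquad\mathbf D=\begin{pmatrix}0.3&0.1\\0.2&0.6\end{pmatrix}.$$
The queue length is the number of arrivals modulo $2$, so $L_q$ must be $1/2$.

Here $\bar\pi_2=1/2$, $\lambda_2-\lambda_1=0.4$, $\beta=0.6$, $\rho=0.3$ and $\gamma''(1)=1/15$. This gives $M=-4/21$. The roots are $-1/2$ and $(1\pm\sqrt2)/5$. The $t_k$ are the zeros of $t(17t^2+54t+41)$, so $\sum_k(1-t_k)^{-1}=25/14$. Formula (17) gives
$$L_q=-\frac4{21}-\frac16+\frac23\Big(\frac{25}{14}-\frac12\Big)=\frac12.$$

**Example 2.** *A three-phase process to which the lower bounds apply.* The first example of [13] uses
$$20\,\mathbf C=\begin{pmatrix}6&2&3\\7&1&4\\3&2&3\end{pmatrix},\qquad20\,\mathbf D=\begin{pmatrix}2&5&2\\4&3&1\\9&1&2\end{pmatrix}.$$
We have $\det(20\mathbf C)=-15$, and
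$$\det(z\mathbf I-20y\mathbf C-20x\mathbf D)\equiv(x+z)^3+y^3+xyz\pmod2.$$
In characteristic $2$, the partial derivatives are $(x+z)^2+yz$, $y^2+xz$ and $(x+z)^2+xy$. At a common zero we have $y(x+z)=0$, and either alternative forces $x=y=z=0$. The cubic is thus nonsingular modulo $2$, and hence over $\mathbb C$.

This D-$MAP$ is therefore regular, with $g=1$. For $b=10$ there are $29$ roots, and our results give the following values.

| Queue | $d_{\rm an}$ | $d_{\rm el}$ |
|---|---|---|
| D-$MAP/G^{10}/1$ | $2$ | $28$ or $29$ |
| D-$MAP/G^{(6,10)}/1$ | at most $22$ | $28$ or $29$ |
| D-$MAP/G_n^{(6,10)}/1$ | from $125$ to $145$ | from $125$ to $145$ |

## 8 Conclusion

We have studied how far the linear system of the roots method can be replaced by sums over the roots, for regular D-$MAP$s and general service times. For a fixed batch size, the answer is governed by the genus of the spectral curve. One algebraic sum suffices for one or two phases. For more phases, at least $mb-2$ elementary sums are needed, while $g+1$ sums of abelian integrals suffice and are optimal once $mb\ge g+3$. For batch-size-dependent service with $m\ge2$, no root-sum formula improves on the full list of root data by more than the factor $m/(m-1)$.

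We have not decided between $mb-2$ and $mb-1$ in Theorem 1, nor found the exact value of $d_{\rm an}$ for $a<b$. The bounds count root sums and are not bounds on running time. They do not cover singular spectral curves, or formulas restricted to a service family with few parameters.

## References

[1] H. Abelson, Lower bounds on information transfer in distributed computations, *J. ACM* 27 (1980), 384–392.

[2] E. Arbarello, M. Cornalba, P. A. Griffiths and J. Harris, *Geometry of Algebraic Curves, Volume I*, Springer, 1985.

[3] N. T. J. Bailey, On queueing processes with bulk service, *J. Roy. Statist. Soc. B* 16 (1954), 80–87.

[4] A. Beauville, Determinantal hypersurfaces, *Michigan Math. J.* 48 (2000), 39–64.

[5] M. A. A. Boon, A. J. E. M. Janssen, J. S. H. van Leeuwaarden and R. W. Timmerman, Pollaczek contour integrals for the fixed-cycle traffic-light queue, *Queueing Systems* 91 (2019); arXiv:1701.02872.

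[6] M. C. Câmara, A. F. dos Santos and P. F. dos Santos, Lax equations, factorization and Riemann–Hilbert problems, *Portugaliae Mathematica* 64 (2007).

[7] M. L. Chaudhry, G. Singh and U. C. Gupta, A simple and complete computational analysis of MAP/R/1 queue using roots, *Methodol. Comput. Appl. Probab.* 15 (2013), 563–582.

[8] D. Claeys, B. Steyaert, J. Walraevens, K. Laevens and H. Bruneel, Analysis of a versatile batch-service queueing model with correlation in the arrival process, *Performance Evaluation* 70 (2013), 300–316.

[9] D. Denteneer, A. J. E. M. Janssen and J. S. H. van Leeuwaarden, Moment inequalities for the discrete-time bulk service queue, *Math. Methods Oper. Res.* 61 (2005), 85–108.

[10] J. D. Fay, *Theta Functions on Riemann Surfaces*, Lecture Notes in Mathematics 352, Springer, 1973.

[11] H. R. Gail, S. L. Hantler, M. Sidi and B. A. Taylor, Linear independence of root equations for M/G/1 type Markov chains, *Queueing Systems* 20 (1995), 321–339.

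[12] H. R. Gail, S. L. Hantler and B. A. Taylor, Spectral analysis of M/G/1 and G/M/1 type Markov chains, *Adv. Appl. Probab.* 28 (1996), 114–165.

[13] U. C. Gupta, N. Kumar, S. Pradhan and F. P. Barbhuiya, Analysis of an infinite-buffer batch-size-dependent service queue with discrete-time Markovian arrival process: D-$MAP/G_n^{(a,b)}/1$, arXiv:2005.13942 (2020).

[14] J. Harris, *Algebraic Geometry: A First Course*, Springer, 1992.

[15] A. Kisil, I. D. Abrahams, G. Mishuris and S. Rogosin, The Wiener–Hopf technique, its generalisations and applications: constructive and approximate methods, arXiv:2107.06088 (2021).

[16] N. G. Moiseev, Factorization of matrix functions of special form, *Soviet Math. Dokl.* 39 (1989), 264–267.

[17] D. Mumford, *Tata Lectures on Theta I, II*, Birkhäuser, 1983 and 1984.

[18] A. Oblakova, A. Al Hanbali, R. J. Boucherie, J. C. W. van Ommeren and W. H. M. Zijm, An exact root-free method for the expected queue length for a class of discrete-time queueing systems, *Queueing Systems* 92 (2019), 257–292.

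[19] S. Pradhan and U. C. Gupta, Stationary queue and server content distribution of a batch-size-dependent service queue with batch Markovian arrival process: $BMAP/G_n^{(a,b)}/1$, arXiv:2001.03308 (2020).

[20] M. Rosenlicht, Integration in finite terms, *Amer. Math. Monthly* 79 (1972), 963–972.
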